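# On the Value of Extra Information to Thompson Sampling: More is Never Much Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

Free and unbiased samples can increase the regret of a bandit algorithm. Krishnamurthy (2026) demonstrated this for UCB and gave evidence that Thompson Sampling (TS) behaves better. We prove a general guarantee for Gaussian TS. For any number of actions, any independent Gaussian prior and any horizon, supplying more or earlier samples, even adaptively, multiplies the Bayesian regret by at most a universal constant.

The reason is a decoupling theorem. Up to universal constants, the regret of TS is the sum of $K$ one-armed regrets, and samples of an action affect only that action's term. For each fixed prior, we deduce a closed-form rate for every schedule of extra information and show that no algorithm improves on it. In contrast, no universal constant bounds the degradation of Bayes-UCB under Gaussian priors, or of TS under general independent priors.

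## 1 Introduction

A Bayes-optimal decision maker is never harmed by an additional signal, because it can disregard that signal (Blackwell, 1953). Practical bandit algorithms are not Bayes-optimal, and every sample they receive changes what they explore next.

Krishnamurthy (2026) studied this effect and showed that free samples of the optimal action can raise the regret of UCB. For TS, that paper observed the opposite behaviour in simulations, in a noiseless thought experiment, and in an example with two actions and three rounds. This leaves the general question:

> *Is it safe to give Thompson Sampling whatever data is available, and does it make full use of that data?*

We ask this on average over the prior, since on a fixed instance TS can lose a factor of order $K$ (Proposition 5).

Two natural approaches do not settle the question. Worst-case regret bounds do not compare two runs on the same prior. Comparing each run with the Bayes-optimal policy loses an unbounded factor. Indeed, in a single round between an $\mathcal N(-z,1)$ prior and a known mean $0$, TS has regret $\varphi(z)$ while the optimum is at most $\varphi(z)/z^2$, where $\varphi$ is the standard normal density.

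We therefore determine the regret of TS itself, up to universal constants.

### 1.1 Our Contributions

- **TS is data-monotone up to a universal constant** (Theorem 1). The constant does not depend on the number of actions, the prior, the horizon or the extra information.
- **The regret of TS decouples across actions** (Theorem 2). This is a two-sided characterization for every independent Gaussian prior and every design.
- **TS makes order-optimal use of every design** (Theorem 3). For a fixed prior, we give an explicit rate and a matching lower bound for all algorithms. This answers a Bayesian version of Krishnamurthy's question about the largest possible regret reduction.
- **The algorithm and the prior both matter** (Propositions 4 and 5). The guarantee fails for Bayes-UCB and for general independent priors, already with two actions.

### 1.2 Related Work

**Harm from additional data.** We use the model and the dominance order of Krishnamurthy (2026). Earlier, Raghavan et al. (2018) showed that data from one population can sharply increase the regret of LinUCB on another.

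**Offline and auxiliary observations.** Shivaswamy and Joachims (2012) and Cheung and Lyu (2024) bound regret given historical data. Gur and Momeni (2022) allow arbitrary arrival schedules and show that UCB and TS are rate-optimal in the worst case over instances with a given minimum gap. These results do not compare an algorithm with itself on a given prior.

**Bayesian regret.** Russo and Van Roy (2014, 2016) give general upper bounds for TS, and Zhu, Duchi and Van Roy (2026) refine the dependence on a Gaussian prior. Lai (1987) identified the optimal $\log^2T$ growth for fixed smooth priors without extra information. Theorem 3 extends that rate to all designs, and its lower bound uses Lai's change-of-measure approach.

**Structure of Thompson Sampling.** The closest result is due to Sellke and Valiant (2026). Confirming a conjecture of Guha and Munagala (2014), they prove that under independent priors TS makes at most twice the optimal expected *number* of suboptimal plays. Offline data therefore at most doubles that number. This does not control regret, which weights each play by its gap.

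We start from the covariance form of one-step regret (Russo and Van Roy, 2016). We also use its supermartingale property, which Sellke and Slivkins (2021, Lemma 4.6) proved for Bernoulli rewards.

## 2 Setting and Preliminaries

There are $K\ge2$ actions with independent means $\mu_i\sim\mathcal N(m_i^0,1/n_i^0)$, where $m_i^0\in\mathbb R$ and $n_i^0>0$ are arbitrary. Given the means, samples of action $i$ are independent $\mathcal N(\mu_i,1)$ variables. Any common noise variance reduces to this case by scaling. Write
$$i^\star=\arg\max_i\mu_i,\qquad M_i=\max_{j\ne i}\mu_j,\qquad \Delta_i=(M_i-\mu_i)_+ .$$

**Extra information.** A fixed *design* $D$ supplies $D_i(t)$ free samples of action $i$ at the start of round $t$. Let $S_i(t)=\sum_{s\le t}D_i(s)$, and let $\mathbf 0$ be the empty design.

An *adaptive design* requests a bounded number of samples at the start of each round, one at a time. Its requests may depend on all data so far and on independent randomness.

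A fixed or adaptive design $E$ *dominates* $D$, written $E\succeq D$, if its cumulative counts are always at least $S_i(t)$.

**Algorithm and regret.** Let $\mathcal F_t$ contain everything observed before the action $a_t$ is chosen. The posterior is a product of Gaussians $\mathcal N(m_i(t),\sigma_i(t)^2)$, with precisions $n_i(t)=\sigma_i(t)^{-2}$. TS draws a vector from this posterior and plays its largest coordinate. It therefore plays $i$ with probability $p_i(t)=\mathbb P(i^\star=i\mid\mathcal F_t)$. The Bayesian regret of an algorithm is
$$\mathrm{BR}(\mathrm{Alg},D,T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\log_+=\max\{\log,0\}$.

## 3 TS degrades by at most a constant factor

**Theorem 1.** *There is a universal constant $C$ such that, for every $K$, every independent Gaussian prior, every $T$, every fixed design $D$, and every fixed or adaptive $E\succeq D$,*
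$$\mathrm{BR}(\mathrm{TS},E,T)\le C\,\mathrm{BR}(\mathrm{TS},D,T).$$

Taking $D=\mathbf 0$ bounds the harm from any extra information. Adaptive designs cover data sharing: a TS learner may receive all observations of any number of peers, whatever algorithms they run.

### 3.1 Decoupling into duels

The *duel* of action $i$ is a problem with two actions. One is action $i$, with its own prior and extra samples. The other has mean $M_i$, which is announced before the first round. Let $\mathrm{Duel}_i(D,T)$ be the Bayesian regret of TS in this problem.

**Theorem 2.** *There is a universal constant $C$ such that, for every $K$, every independent Gaussian prior, every $T$ and every fixed design $D$,*
$$\frac1{28}\sum_{i=1}^K\mathrm{Duel}_i(D,T)\le\mathrm{BR}(\mathrm{TS},D,T)\le C\sum_{i=1}^K\mathrm{Duel}_i(D,T).$$

We note two consequences.

First, extra samples of action $j$ do not enter $\mathrm{Duel}_i$ for $i\ne j$. For UCB, by contrast, Krishnamurthy traced the degradation to samples of one action increasing the exploration of all the others.

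Second, the value of data is additive across actions, up to constants. Suppose the priors are identical, $D$ gives every action the same schedule, and $D'$ withholds that schedule from $k$ actions. Then, up to universal factors,
$$\mathrm{BR}(\mathrm{TS},D',T)\asymp\frac kK\,\mathrm{BR}(\mathrm{TS},\mathbf 0,T)+\Big(1-\frac kK\Big)\mathrm{BR}(\mathrm{TS},D,T).$$

**Proof outline.** Both theorems are proved in Appendix A. The regret of TS can be counted as a sum of gaps or as a sum of posterior covariances. For each action, we minimize the sum of these two costs over rules that know $M_i$. The total $\Psi$ of these minima is at most twice the regret of TS under $D$. The main work is to show that its regret under any $E\succeq D$ is $O(\Psi)$.

The difficulty is that TS does not know $M_i$. It may neglect action $i$ because it overrates other actions. A Cauchy–Schwarz inequality reduces this difficulty to the case where $i$ is best only by exceeding its posterior mean by many standard deviations, say $\zeta$. There are then two regimes:

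- Before time about $n_ie^{\zeta^2/16}$, exploring $i$ is too expensive even for a rule that knows $M_i$.
- Later, any competitor responsible for the neglect can be learned in a small fraction of the elapsed time, so such rounds are rare.

## 4 TS makes order-optimal use of every design

Define
$$\Lambda(D,T)=\sum_{i=1}^K\sum_{t=1}^T\frac{1+\log_+\frac{t}{1+S_i(t)}}{t+S_i(t)}.$$

**Theorem 3.** *For every independent Gaussian prior there are $c,C>0$, depending only on that prior, such that for all fixed designs $D$ and all $T$,*
$$c\,\Lambda(D,T)\le\inf_{\mathrm{Alg}}\mathrm{BR}(\mathrm{Alg},D,T)\le\mathrm{BR}(\mathrm{TS},D,T)\le C\,\Lambda(D,T).$$
*The infimum includes algorithms that know $D$ and $T$ in advance.*

The proof is in Appendix B. For a fixed prior, tailoring the algorithm to the design thus gains at most a constant factor. When all actions share a schedule $S(t)$, the rates include:

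| $S(t)$ | Order of regret |
|---|---|
| $s$ offline samples, $1\le s\le T/2$ | $\log^2(T/s)$ |
| $s$ offline samples, $s\ge T$ | $T/s$ |
| about $t^a$, for fixed $0\le a<1$ | $\log^2T$ |
| about $t/\log t$ | $\log T\,\log\log T$ |
| $t$ | $\log T$ |
| about $t\log^2t$ | $1$ |

## 5 Optimism and general priors allow unbounded degradation

Bayes-UCB (Kaufmann, Cappé and Garivier, 2012) uses the same posterior as TS and plays a maximizer of $m_i(t)+\beta_t\sigma_i(t)$.

**Proposition 4.** *Let $\beta_t\le\beta_T=\beta$ for $t\le T$, with $\beta>0$. There are a two-action independent Gaussian prior and a fixed design $D$ such that*
$$\mathrm{BR}(\text{Bayes-UCB},D,T)\ge\frac{\beta^2}{3T\bar\Phi(\beta)}\,\mathrm{BR}(\text{Bayes-UCB},\mathbf 0,T).$$

The usual choice $\bar\Phi(\beta)\le1/T$ gives a factor $\Omega(\log T)$. The choice $\bar\Phi(\beta)=T^{-2}$ gives $\Omega(T\log T)$.

**Proposition 5.**

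*(a) On a fixed instance, extra information can multiply the regret of Gaussian TS by $K/3$.*

*(b) For every $T\ge2$, there is an independent non-Gaussian prior on two actions under which extra information multiplies the Bayesian regret of exact TS by $\Omega(T/\log T)$.*

Both propositions are proved in Appendix C.

## 6 Conclusion

With independent Gaussian priors and a common noise variance, TS behaves up to constants as if each action faced a known competitor. Extra information therefore never costs it more than a constant factor, and for each prior it uses every fixed design at the optimal rate.

Our universal constant is very large, and we have not optimized it. We leave open whether Theorem 1 holds with $C=1$ when $D=\mathbf 0$, and whether it extends to Beta priors with Bernoulli rewards.

## A Proof of Theorems 1 and 2

In this appendix, $C$ denotes universal constants that may change between lines.

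Let $\lambda=\varphi/\Phi$, a positive decreasing function. We use the Mills bounds $z\bar\Phi(z)\le\varphi(z)\le(z+1/z)\bar\Phi(z)$ for $z>0$, together with
$$\bar\Phi\le2\lambda,\qquad-\log\Phi\le2\lambda+\lambda^2,\qquad-\log\Phi(z)\le\lambda(z)/z\quad(z>0).\tag{1}$$
For $z\ge0$, these follow from $-\log\Phi\le\bar\Phi/\Phi$ and $\bar\Phi(z)\le\min\{2,1/z\}\varphi(z)$. For $z<0$, use $\lambda(z)\ge\max\{|z|,0.79\}$ and $-\log\Phi(z)=\log2+\int_z^0\lambda$.

Let $P_x$ be the law of independent $\mathcal N(x,1)$ samples. If an event $V$ depends on only the first $k$ samples, Cauchy–Schwarz gives
$$P_x(V)^2\le e^{k(x-x')^2}P_{x'}(V).\tag{2}$$

### A.1 Tapes and a regret identity

Give action $i$ a tape of independent $\mathcal N(\mu_i,1)$ entries. Each sample of that action, played or extra, reads the next entry. Let $\mathcal N(m_{i,k},\sigma_{i,k}^2)$, with density $f_{i,k}$, be the posterior after $k$ entries. Define
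$$\alpha_{i,k}(y)=\int(y-x)_+f_{i,k}(x)\,dx,\qquad u_{i,k}(y)=\int_y^\infty(x-m_{i,k})f_{i,k}(x)\,dx=\sigma_{i,k}^2f_{i,k}(y).$$
A posterior density at a fixed point is a martingale, and $\sigma_{i,k}$ decreases. Hence $u_{i,k}(y)$ is a nonnegative supermartingale in $k$.

When a round $t$ is fixed, $m_i,\sigma_i,n_i,p_i,f_i,\alpha_i,u_i$ refer to the current posterior of TS, and $z_i(y)=(y-m_i)/\sigma_i$. Put
$$r_i(t)=\mathbb E[u_i(M_i)\mid\mathcal F_t],\qquad r(t)=\sum_ir_i(t).$$

**Claim 6.** *Under any design, the regret of TS is $\sum_{t\le T}\mathbb E\,r(t)$, and each $r_i(t)$ is a nonnegative supermartingale. Moreover,*
$$r_i=\sigma_i^2\sum_{j\ne i}q_{ij},\qquad q_{ij}=q_{ji}=\int f_i(y)f_j(y)\prod_{l\ne i,j}\Phi(z_l(y))\,dy.\tag{3}$$

*Proof.* The conditional regret in round $t$ is
$$\sum_i\big(\mathbb E[\mu_i\mathbf 1\{\mu_i>M_i\}\mid\mathcal F_t]-p_im_i\big).$$
This equals $r(t)$, since $\mu_i$ and $M_i$ are conditionally independent. Inserting the density of $M_i$ gives (3). Each $q_{ij}$ is a fixed integral of the joint posterior density, so it is a martingale. Finally, $\sigma_i(t)$ is nonincreasing. ∎

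### A.2 A one-action relaxation

Fix $D$ and $T$. A *probing rule* $\pi$ for action $i$ is told $M_i$ and receives the extra samples of $i$ under $D$. In each round it decides, possibly at random, whether to play $i$.

Let $N^\pi(t)$ count its plays before round $t$, and put $N^\pi=N^\pi(T+1)$. In round $t$ it has seen $\kappa(t)=S_i(t)+N^\pi(t)$ entries. Define
$$\mathrm{cost}(\pi)=\mathbb E\Big[\Delta_iN^\pi+\sum_{t=1}^Tu_{i,\kappa(t)}(M_i)\Big],\qquad\Psi_i=\inf_\pi\mathrm{cost}(\pi),\qquad\Psi=\sum_i\Psi_i.$$

**Claim 7.** *We have $\Psi\le2\,\mathrm{BR}(\mathrm{TS},D,T)$ and $\Psi_i\le2\,\mathrm{Duel}_i(D,T)$.*

*Proof.* Given $M_i$, a probing rule can simulate the other means and tapes from their conditional law and run TS. Sum the costs of these rules over $i$. The first terms add up to the regret of TS. By Claim 6, so do the second terms.

TS in the duel is also a probing rule. Its first cost term is at most its regret. Its second equals its regret, by the computation in Claim 6. ∎

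**Lemma 8.** *For every fixed or adaptive $E\succeq D$, we have $\mathrm{BR}(\mathrm{TS},E,T)\le C\Psi$.*

The next three subsections prepare the proof of this lemma. In them, TS runs under $E$.

### A.3 Regret that can be charged to a probing rule

In round $t$, call a level $y$ *early* for action $i$ if $z_i(y)\ge1$ and $t\le(n_i+1)e^{z_i(y)^2/4}$. Define
$$A_i(t)=\mathbb E\Big[\min\big\{u_i(M_i),\ p_i\,(\alpha_i(M_i)+u_i(M_i))\big\}\ \Big|\ \mathcal F_t\Big],$$
$$B_i(t)=\mathbb E\big[u_i(M_i)\mathbf 1\{M_i\text{ is early}\}\mid\mathcal F_t\big].$$

**Claim 9.** *(a) $\sum_{t\le T}\mathbb EA_i(t)\le2\Psi_i$. (b) $\sum_{t\le T}\mathbb EB_i(t)\le C\Psi_i$.*

*Proof.* Run any probing rule $\pi$ on the same tape as TS, with independent randomness. Let $\mathcal H_k$ be generated by the first $k$ entries of tape $i$, the means and tapes of all other actions, and all random seeds.

Then $U_k=u_{i,k}(M_i)$ is a nonnegative $\mathcal H_k$-supermartingale. With $U_\infty=0$, we have $\mathbb EU_{\rho'}\le\mathbb EU_\rho$ for all stopping times $\rho\le\rho'$.

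Let $N_i(t)$ count the plays of $i$ by TS before round $t$, and let $k_t$ be the number of entries it has seen. Dominance gives $k_t\ge S_i(t)+N_i(t)$. Either run can be simulated from $\mathcal H_k$ until it requests entry $k+1$. Hence $k_t$ and $\kappa(t)$ are stopping times, and $\mathcal F_t$ and $a_t$ are $\mathcal H_{k_t}$-measurable.

Let $L_t=N^\pi(t)-N_i(t)$ be the lead of $\pi$, and let $\ell\ge1$ be an $\mathcal H_{k_t}$-measurable integer. Before round $t$, the rule $\pi$ needs at most $k_t+\ell-1$ entries to decide on its $(N_i(t)+\ell)$-th play. Thus $\{L_t\ge\ell\}\in\mathcal H_{k_t+\ell-1}$. On the complement, $\kappa(t)\le k_t+\ell-1$. Optional stopping at the maximum of these two times gives
$$\mathbb E\big[U_{k_t+\ell-1}\mathbf 1\{L_t<\ell\}\big]\le\mathbb EU_{\kappa(t)}.\tag{4}$$

**Part (a).** Bound the minimum by its first argument when $L_t\le0$ and by its second otherwise. TS uses fresh randomness in round $t$, so
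$$\mathbb EA_i(t)\le\mathbb E[U_{k_t}\mathbf 1\{L_t\le0\}]+\mathbb E\big[(\alpha_{i,k_t}(M_i)+U_{k_t})\mathbf 1\{a_t=i,\ L_t\ge1\}\big].$$
The first term is at most $\mathbb EU_{\kappa(t)}$ by (4).

Since $\alpha_{i,k_t}(M_i)=\mathbb E[\Delta_i\mid\mathcal H_{k_t}]$, the $\alpha$ terms sum to
$$\mathbb E\Big[\Delta_i\sum_t\mathbf 1\{a_t=i,\ L_t\ge1\}\Big]\le\mathbb E[\Delta_iN^\pi].$$

For the remaining terms, let $\rho_d$ be the number of entries $\pi$ has seen when it decides on its $d$-th play. Let $\rho'_d=k_t$ if TS makes its $d$-th play of $i$ in a round $t\le T$ with $L_t\ge1$. Set either time to $\infty$ when it is undefined. These are stopping times with $\rho_d\le\rho'_d$. The remaining terms therefore sum to
$$\sum_d\mathbb EU_{\rho'_d}\le\sum_d\mathbb EU_{\rho_d}\le\sum_t\mathbb EU_{\kappa(t)}.$$
The total is at most $2\,\mathrm{cost}(\pi)$.

**Part (b).** Condition on $\mathcal H_{k_t}$ and suppose $y=M_i$ is early. Put
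$$z=z_i(y),\qquad\ell=\lceil n_i/z^2\rceil,\qquad V=\{L_t\ge\ell\}.$$
(When $y$ is not early, take $\ell=1$.) The event $V$ depends on the next $\ell-1\le n_i/z^2\le n_i$ entries. By Bayes' rule,
$$\mathbb E[U_{k_t+\ell-1}\mathbf 1_{V^c}\mid\mathcal H_{k_t}]=\frac{f_i(y)P_y(V^c)}{n_i+\ell-1}\ge\frac12u_i(y)P_y(V^c).$$

If $P_y(V)\ge1/2$, then (2) gives $P_x(V)\ge e^{-4}/4$ for every $x\in[m_i-\sigma_i,m_i]$, because $y-x\le2z\sigma_i$. This interval has posterior probability at least $1/3$, and $y-x\ge\sigma_i$ on it. In that case $\mathbb E[\Delta_i\mathbf 1_V\mid\mathcal H_{k_t}]\ge\sigma_ie^{-4}/12$.

Since $u_i(y)\le\sigma_ie^{-z^2/2}$, whatever the value of $P_y(V)$ we obtain
$$u_i(y)\le4\,\mathbb E[U_{k_t+\ell-1}\mathbf 1_{V^c}\mid\mathcal H_{k_t}]+Ce^{-z^2/2}\,\mathbb E[\Delta_i\mathbf 1_V\mid\mathcal H_{k_t}].\tag{5}$$

On $V$ we have $n_i+1\le2z^2\ell\le2z^2N^\pi$. Earliness then gives $t\le Ce^{z^2/3}N^\pi$, so
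$$e^{-z^2/2}\le\min\{1,(CN^\pi/t)^{3/2}\}.$$
The right side sums over $t$ to at most $CN^\pi$. Take expectations in (5) on the event that $M_i$ is early, sum over $t$, and apply (4). The total is at most $C\,\mathrm{cost}(\pi)$. ∎

### A.4 Classifying the actions in one round

Fix a round and its posterior. All probabilities in this subsection are conditional on $\mathcal F_t$. For an action $i$, let
$$G(y)=\prod_{j\ne i}\Phi(z_j(y)),\qquad h(y)=\frac{G'(y)}{G(y)}=\sum_{j\ne i}\frac{\lambda(z_j(y))}{\sigma_j},\qquad\xi(y)=\sum_{j\ne i}\lambda(z_j(y)).$$
Thus $G$ is the distribution function of $M_i$. Let $Y$ have the law of $\mu_i$ given $i^\star=i$, with density $f_iG/p_i$. Put $\zeta=\zeta_i=\mathbb Ez_i(Y)$. Integration by parts gives
$$r_i=p_i\sigma_i\zeta,\qquad\sigma_i\,\mathbb Eh(Y)=\zeta,\qquad\operatorname{Var}z_i(Y)=1+\operatorname{Cov}\big(z_i(Y),\sigma_ih(Y)\big)\le1.\tag{6}$$
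The last inequality holds because $h$ is decreasing.

Let $\zeta_0\ge8$ be a sufficiently large universal integer. We use three terms.

- A level $y$ is *typical* if $|z_i(y)-\zeta|\le4$, $\sigma_ih(y)\le10\zeta$ and $\xi(y)\le20\zeta$.
- An action $j\ne i$ is a *rival at $y$* if $z_j(y)\le\zeta/10$ and $\sigma_j\ge\sigma_i/\zeta$.
- Action $i$ is *stalled* if $\zeta>\zeta_0$, $t>(n_i+1)e^{\zeta^2/16}$, and $Y$ is typical and has a rival with probability at least $1/3$.

At a typical level, the non-rivals satisfy
$$\prod_{j\ne i,\ j\text{ not a rival}}\Phi(z_j(y))\ge c_0:=e^{-320}.\tag{7}$$
To see this, apply (1). The actions with $z_j(y)>\zeta/10$ contribute at most $10\xi(y)/\zeta\le200$ to the negative logarithm. Those with $\sigma_j<\sigma_i/\zeta$ have $\sum\lambda(z_j(y))\le\sigma_ih(y)/\zeta\le10$, so they contribute at most $120$.

**Claim 10.** *For every sufficiently large $\zeta_0$ there is a constant $C(\zeta_0)$ such that*
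$$\frac34\,r\le C(\zeta_0)\sum_i(A_i+B_i)+\sum_ir_i\mathbf 1\{i\text{ is stalled}\}.$$

*Proof.* Write $\bar\xi_i=\mathbb E\xi(Y)$. We have $q_{ij}=p_i\mathbb E\lambda(z_j(Y))/\sigma_j$. By Cauchy–Schwarz and (6),
$$\sum_{j\ne i}\sigma_j^2q_{ij}=p_i\,\mathbb E\sum_{j\ne i}\sigma_j\lambda(z_j(Y))\ge\frac{p_i\bar\xi_i^{\,2}}{\mathbb Eh(Y)}=r_i\Big(\frac{\bar\xi_i}{\zeta_i}\Big)^2.$$
By (3) and the symmetry of $q_{ij}$, the left side sums over $i$ to $r$. Hence the actions with $\bar\xi_i>2\zeta_i$ contribute at most $r/4$ to $r$.

Now let $i$ satisfy $\bar\xi_i\le2\zeta$, and suppose it is not stalled. It suffices to show that $r_i\le C(\zeta_0)(A_i+B_i)$. By (6) and the Chebyshev and Markov inequalities,
$$\mathbb P(Y\text{ is typical})\ge1-\tfrac1{16}-\tfrac1{10}-\tfrac1{10}>\tfrac23.$$
One of the following three cases therefore applies.

**Case 1: $\zeta\le\zeta_0$.** Choose a typical $y$. By (1),
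$$p_i\ge\bar\Phi(z_i(y))G(y)\ge\bar\Phi(\zeta_0+4)\,e^{-40\zeta_0-400\zeta_0^2}.$$
The conclusion follows from $A_i\ge p_ir_i$.

**Case 2: $\zeta>\zeta_0$ and $t\le(n_i+1)e^{\zeta^2/16}$.** Every level above $y_1=m_i+\zeta\sigma_i/2$ is early. Choose $v\in[y_1,y_1+\sigma_i]$ at which the density of $Y$ is at most $1/\sigma_i$. Integration by parts gives
$$B_i\ge\int_v^\infty u_i\,dG=p_i\sigma_i\,\mathbb E[z_i(Y)\mathbf 1\{Y>v\}]-\sigma_i^2f_i(v)G(v).$$
The expectation is at least $\zeta-z_i(v)\ge\zeta/2-1$, and the subtracted term is at most $p_i\sigma_i$. Thus $B_i\ge p_i\sigma_i(\zeta/2-2)\ge r_i/4$.

**Case 3: $\zeta>\zeta_0$, and with probability at least $1/3$ the level $Y$ is typical and has no rival.** Define $y_0$ by $G(y_0)=c_0$. By (7), $\mathbb P(Y\ge y_0)\ge1/3$, so $\bar\Phi(z_i(y_0))\ge p_i/3$.

Typicality similarly gives $p_i\le2\bar\Phi(\zeta-4)$. With $y_1$ as in Case 2 and $\zeta_0$ large,
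$$G(y_1)\le\frac{p_i}{\bar\Phi(\zeta/2)}\le\frac{2\bar\Phi(\zeta-4)}{\bar\Phi(\zeta/2)}\le\frac{c_0}2.$$
Hence $y_1<M_i\le y_0$ with probability at least $c_0/2$. On this event, writing $z=z_i(M_i)\ge\zeta/2$,
$$p_i\alpha_i(M_i)\ge p_i\sigma_iz\ge r_i/2,\qquad u_i(M_i)\ge\sigma_iz\bar\Phi(z)\ge r_i/6.$$
It follows that $A_i\ge c_0r_i/12$. ∎

### A.5 Stalled actions contribute little

**Claim 11.** *For sufficiently large $\zeta_0$,*
$$\sum_{t\le T}\sum_i\mathbb E\big[r_i(t)\mathbf 1\{i\text{ is stalled at }t\}\big]\le\frac14\,\mathrm{BR}(\mathrm{TS},E,T).$$

*Proof.* Fix $i$ and a window $W=\{w,\dots,2w-1\}\cap[1,T]$. Let $\tau$ be the first round in $W$ at which $i$ is stalled, or $\infty$ if there is none.

**Step 1: busy rounds.** For an integer $d\ge\zeta_0$ and a level $y$, put
$$\gamma_d=\bar\Phi\Big(\frac{d+1}{10}\Big),\qquad\nu_d=2w(d+1)^2e^{-d^2/16},\qquad b_j(t)=\mathbb P(\mu_j>y\mid\mathcal F_t),$$
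$$J_t=\{j\ne i:\ b_j(t)\ge\gamma_d,\ n_j(t)+1\le\nu_d\}.$$
Call $t\in W$ *$(d,y)$-busy* if
$$\sum_{j\ne i}b_j(t)\le40(d+1)\qquad\text{and}\qquad\sum_{j\in J_t}p_j(t)\ge c_0\gamma_d/2.$$

Suppose that $i$ is stalled at $t\in W$, that $\lfloor\zeta\rfloor=d$, and that $y$ is typical and has a rival. We claim that $t$ is $(d,y)$-busy.

The first condition follows from $\bar\Phi\le2\lambda$ and $\xi(y)\le20\zeta$. For the second, every rival belongs to $J_t$, since $b_j(t)\ge\gamma_d$ and $n_j+1\le\zeta^2(n_i+1)\le\nu_d$. TS plays a rival whenever some rival's draw exceeds $y$ and the draws of $i$ and all non-rivals are below $y$. By (7) and $z_i(y)\ge0$, this has probability at least $c_0\gamma_d/2$.

**Step 2: counting busy rounds.** Let $Q_y=\mathbb P(\,\cdot\mid\mu_i=y,\ M_i<y)$. Its density with respect to $\mathbb P$ on $\mathcal F_t$ is a fixed multiple of $f_i(y)\prod_{j\ne i}(1-b_j(t))$. Multiplying this density by $b_j(t)/(1-b_j(t))$ gives another fixed integral of the joint posterior density. Hence the odds $b_j(t)/(1-b_j(t))$ form a nonnegative $Q_y$-martingale.

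Let $\tau'$ be the first $(d,y)$-busy round from $\tau$ on, and condition on $\mathcal F_{\tau'}$ when it exists. By Ville's maximal inequality, the probability that $j$ belongs to $J_t$ for some $t\ge\tau'$ is at most
$$\min\Big\{1,\frac{b_j(\tau')}{(1-b_j(\tau'))\gamma_d}\Big\}\le\frac{2b_j(\tau')}{\gamma_d}.$$
The expected number of such actions is therefore at most $80(d+1)/\gamma_d$.

Each of them is played at most $\nu_d$ times while in $J_t$, because a play increases its precision by one. Under $Q_y$, the action $a_t$ still has conditional law $p(t)$. Each busy round thus produces such a play with probability at least $c_0\gamma_d/2$. Consequently,
$$\mathbb E_{Q_y}\big[\#\{t\ge\tau:t\text{ is }(d,y)\text{-busy}\}\mid\mathcal F_\tau\big]\le\frac{160(d+1)\nu_d}{c_0\gamma_d^2}\le Cwe^{-d^2/25}.\tag{8}$$
The last step uses the Mills bounds and $\frac1{16}-\frac1{100}>\frac1{25}$. Its constant does not depend on $\zeta_0$.

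**Step 3: summing the regret.** At a stalled round, $r_i=p_i\sigma_i\zeta$, $\sigma_i(t)\le\sigma_i(\tau)$, and
$$p_i\le3\,\mathbb P(i^\star=i,\ \mu_i\text{ is typical and has a rival}\mid\mathcal F_t).$$
Using Step 1 and then (8),
$$\begin{aligned}
\sum_{t\in W}\mathbb E[r_i(t)\mathbf 1\{\text{stalled}\}]
&\le3\sum_{d\ge\zeta_0}(d+1)\,\mathbb E\Big[\sigma_i(\tau)\mathbf 1\{\tau<\infty,\ i^\star=i\}\,\#\{t\ge\tau:t\text{ is }(d,\mu_i)\text{-busy}\}\Big]\\
&\le Cw\sum_{d\ge\zeta_0}(d+1)e^{-d^2/25}\ \mathbb E\big[\sigma_i(\tau)p_i(\tau)\mathbf 1\{\tau<\infty\}\big].
\end{aligned}$$
At time $\tau$ we have $\sigma_ip_i\le r_i$. By Claim 6 and optional stopping, the last expectation is at most $\mathbb Er_i(w)$. For large $\zeta_0$, the whole expression is at most $\frac w8\mathbb Er_i(w)$.

Finally, sum over $i$ and over powers of two $w\le T$. Since $\mathbb Er(t)$ is nonincreasing, $\sum_ww\,\mathbb Er(w)\le2\sum_{t\le T}\mathbb Er(t)$, which proves the claim. ∎

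### A.6 Completing the proofs

*Proof of Lemma 8.* Fix $\zeta_0$ large enough for Claims 10 and 11. Sum Claim 10 over the rounds, take expectations, and apply Claims 9 and 11:
$$\tfrac34\,\mathrm{BR}(\mathrm{TS},E,T)\le C\Psi+\tfrac14\,\mathrm{BR}(\mathrm{TS},E,T).$$
The regret is finite, so we may rearrange. ∎

*Proof of Theorem 1.* By Lemma 8 and Claim 7, $\mathrm{BR}(\mathrm{TS},E,T)\le C\Psi\le2C\,\mathrm{BR}(\mathrm{TS},D,T)$. ∎

*Proof of Theorem 2.* The upper bound follows from Lemma 8 with $E=D$ and Claim 7.

For the lower bound, the proof of Claim 9(a) applies unchanged to TS in the duel. There $M_i$ is known, and $p_i=\bar\Phi(z)$ with $z=z_i(M_i)$. If $z\le1$, then $p_i\ge1/7$. If $z>1$, then $u_i(M_i)\le2z\sigma_ip_i\le2p_i\alpha_i(M_i)$. In both cases $u_i(M_i)\le7A_i(t)$.

Hence $\mathrm{Duel}_i\le14\Psi_i$. Claim 7 now gives $\sum_i\mathrm{Duel}_i\le28\,\mathrm{BR}(\mathrm{TS},D,T)$. ∎

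## B Proof of Theorem 3

Here constants may depend on the prior, including $K$. Fix $i$, write $S=S_i$, and let $\Lambda_i$ be its term in $\Lambda$. For $k\ge0$, let $\tau_k$ be the last $t\le T$ with $S(t)\le k$, or $0$ if there is none.

### B.1 Upper bound

By Lemma 8, it suffices to find a probing rule of cost $O(\Lambda_i)$. Given the level $y$, put $z_k=(y-m_{i,k})/\sigma_{i,k}$. In round $t$, having seen $k$ entries, the rule plays exactly when
$$k<t\qquad\text{and}\qquad z_k\le4\sqrt{\log(t/(k+1))}.$$
We use that $M_i$ has a bounded density and is independent of tape $i$, and that $\sigma_{i,k}^2\le C/(k+1)$.

**Cost of plays.** At most one play is made at count $k$. It requires $k<\tau_k$ and $z_k\le Z_k:=4\sqrt{\log(\tau_k/(k+1))}$. Also,
$$\int\alpha_{i,k}(y)\mathbf 1\{z_k\le Z_k\}\,dy\le\sigma_{i,k}^2(1+Z_k^2).$$
Therefore
$$\mathbb E[\Delta_iN^\pi]\le C\sum_{k:\,k<\tau_k}\frac1{k+1}\Big(1+\sum_{t=k+1}^{\tau_k}\frac1t\Big)\le C\sum_{t\le T:\,S(t)<t}\frac1t\Big(1+\sum_{k=S(t)}^{t-1}\frac1{k+1}\Big)\le C\Lambda_i.$$

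**Covariance cost.** Write $\kappa(t;y)$ for the count in round $t$ when the level is $y$. The event $\{\kappa(t;y)=k\}$ depends on the first $k$ entries, so
$$\mathbb Eu_{i,\kappa(t)}(M_i)\le C\sum_k\sigma_{i,k}^2\,\mathbb E\int\mathbf 1\{\kappa(t;y)=k\}f_{i,k}(y)\,dy=C\,\mathbb E\sigma^2_{i,\kappa(t;\mu_i)}.$$
This is at most $C/(1+S(t))$. We show that it is also at most $C/t$, for which we may assume $t\ge8$.

Take $y=\mu_i$. If $\kappa(t;\mu_i)+1\le t/4$, the rule declined to play in some round of $[t/2,t)$, at a count $k\le\kappa(t;\mu_i)$. Let $j$ be the power of two with $j\le k+1<2j$. Then $j\le t/4$, $\sigma^2_{i,\kappa(t;\mu_i)}\le C/j$, and
$$z_k>4\sqrt{\log(t/(4j))}.$$
The sequence $(\mu_i-m_{i,k})_k$ has the law of a Brownian motion evaluated at the times $\sigma_{i,k}^2$. These times vary by a factor of at most two within the block $j\le k+1<2j$. By the maximal inequality, the displayed event occurs somewhere in the block with probability at most $(4j/t)^4$. Summing over powers of two $j\le t/4$,
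$$\mathbb E\sigma^2_{i,\kappa(t;\mu_i)}\le\frac Ct+\sum_j\frac Cj\Big(\frac{4j}t\Big)^4\le\frac Ct.$$
The covariance cost is thus at most $C\sum_t1/(t+S(t))\le C\Lambda_i$.

### B.2 Lower bound

Fix any algorithm. Condition on its random seed and on the other actions' means and tapes, restricted to the positive-probability event $M_i=y\in[0,1]$.

Let $\mathbb P_x$ and $\mathbb E_x$ refer to $\mu_i=y+x$, and let $N$ be the total number of plays of $i$. The prior density of $\mu_i$ is bounded below on $[-1,2]$. The conditional regret is therefore at least $cI$, where
$$I=\int_0^1x\,\big(\mathbb E_x[T-N]+\mathbb E_{-x}[N]\big)\,dx.$$

**First bound.** The event $\{a_t=i\}$ depends on at most $t+S(t)$ entries. For $0\le x\le(t+S(t))^{-1/2}$, inequality (2) gives $\mathbb P_x(a_t\ne i)+\mathbb P_{-x}(a_t=i)\ge e^{-4}/4$. Hence
$$I\ge c\sum_{t\le T}\frac1{t+S(t)}.\tag{9}$$

**Second bound.** Consider a power of two $k$ with $\tau_k\ge2k$. Put
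$$L_k=\log(\tau_k/k),\qquad x_k=\min\{1,\tfrac14\sqrt{L_k/k}\}.$$
Let $V_k$ be the event that $i$ is played at most $k$ times by round $\tau_k$. It depends on the first $2k$ entries. There are two cases.

- Suppose $\mathbb P_{-x}(V_k)\ge1/2$ for some $x\in[0,x_k]$. By (2), $\mathbb P_{x'}(V_k)\ge ce^{-L_k/4}$ for all $x'\in((2k)^{-1/2},k^{-1/2}]$. On $V_k$ we have $T-N\ge\tau_k/2$. This interval therefore contributes at least $ce^{3L_k/4}\ge cL_k$ to $I$. The intervals for different $k$ are disjoint.
- Otherwise, $\mathbb P_{-x}(N>k)\ge1/2$ for all $x\in[0,x_k]$. Since $N\ge\frac12\sum_{k=1,2,4,\dots}k\mathbf 1\{N>k\}$, this $k$ contributes at least $kx_k^2/8$ to $I$.

Thus $I\ge c\sum_k\min\{k,L_k\}$, summed over these $k$.

Each $\min\{k,L_k\}$ is at least the sum of $1/t$ over $2k\le t\le\min\{\tau_k,e^k\}$. A round $t\le T$ with $S(t)<t$ lies in this range for every power of two $k\in[\sqrt{t(1+S(t))},\,t/2]$. Therefore
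$$I\ge c\sum_{t\le T}\frac1t\Big(\frac12\log_2\frac t{1+S(t)}-2\Big)_+.$$
Together with (9), this gives $I\ge c\Lambda_i$. Removing the conditioning and averaging over $i$ completes the proof. ∎

## C Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Take $\mu_1\sim\mathcal N(0,\sigma^2)$ and $\mu_2\sim\mathcal N(-\beta+\beta\sigma/2,1)$, and let $\sigma\to0$ with $T$ fixed.

Without extra information, $m_1(t)=o(\sigma)$ in probability and $\sigma_1(t)=\sigma+o(\sigma)$. As long as action 2 is unplayed, the index of action 1 exceeds its index by
$$(\beta-\beta_t)(1-\sigma)+\beta\sigma/2+o(\sigma).$$
So with probability tending to one, only action 1 is played. The regret tends to $T\,\mathbb E(Z-\beta)_+\le T\bar\Phi(\beta)/\beta$, where $Z$ is standard normal.

Now supply $s$ initial samples of action 1, and let $s\to\infty$ before $\sigma\to0$. The index of action 1 tends to $\mu_1$. If action 2 is still unplayed in round $T$, its index is $\beta\sigma/2>0$. So, in the limit, action 2 is played at least once whenever $\mu_1<0$. The decision to play it for the first time does not depend on $\mu_2$. The limiting regret is therefore at least
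$$\mathbb E[\mathbf 1\{\mu_1<0\}(\mu_1+\beta-\beta\sigma/2)]\to\beta/2.$$
A small $\sigma$ and a large $s$ give the stated ratio. ∎

*Proof of Proposition 5.* (a) Take $T=1$, standard normal priors and true means $(0,\dots,0,-1)$. Without extra information, TS plays the last action with probability $1/K$. As the number of initial samples of each other action grows, this probability tends to $1/2$.

(b) Let $\mu_1=1$ with probability $1/T$ and $\mu_1=0$ otherwise. Independently, let $\mu_2=\pm\varepsilon$ with equal probabilities.

Without extra information, samples of action 2 become uninformative as $\varepsilon\to0$. Let $\pi_k$ be the posterior probability of $\mu_1=1$ after $k$ samples. In the limit, TS plays action 1 with probability $(1+\pi_k)/2$ and incurs conditional regret $\pi_k(1-\pi_k)/2$. Each count $k$ lasts at most two rounds in expectation.

We have $\mathbb E\pi_k=1/T$. The Gaussian Hellinger affinity gives $\mathbb E\sqrt{\pi_k(1-\pi_k)}\le e^{-k/8}$. The limiting regret is therefore at most
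$$\sum_{k\ge0}\min\{1/T,\ e^{-k/8}\}=O\Big(\frac{\log T}T\Big).$$

Now supply $s$ initial samples of action 2, with $s\to\infty$ before $\varepsilon\to0$, so that its sign is revealed. When $\mu_2=\varepsilon$, TS plays action 1 with probability $1/T$ per round until its first play. It never plays that action with probability $(1-1/T)^T\ge1/4$, independently of $\mu_1$. The limiting regret is at least $\frac12\cdot\frac14\cdot\frac1T\cdot T=\frac18$. A small $\varepsilon$ and a large $s$ give the stated ratio. ∎
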